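# Infimal Convolution and Optimal Time Control Problem: Dynamics with an Exact Fréchet Subdifferential Formula

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the minimal time problem whose constant dynamics $G$ is a closed bounded convex neighborhood of the origin. We ask for which $G$ the usual estimate of the Fréchet subdifferential of the minimal time function, by normals at the nearest points, is an equality for every closed target. In $\mathbb R^n$ this happens if and only if the polar of $G$ has no face of dimension $1,\dots,n-2$. The same condition characterizes the validity of a formula for the Dini directional derivative. In Banach spaces we give necessary and sufficient conditions, for target sets and for target functions, at points where minimizing sequences have convergent subsequences. In $\mathbb R^n$ the equality holds almost everywhere for every closed target if the polar has no exposed face of dimension $1,\dots,n-3$, hence always for $n\le3$. If $n\ge4$ and the nonsmooth boundary points of $G$ have positive $(n-2)$-dimensional measure, then for some compact target the equality fails on a set of positive volume, even when $G$ is strictly convex.

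**Keywords** Fréchet subdifferential · Dini directional derivative · Minimal time function · Infimal convolution · Faces of convex sets · Local uniform rotundity

**Mathematics Subject Classification (2020)** 49J52 · 46N10 · 52A20 · 28A75

## 1 Introduction

Let $G$ be a closed bounded convex subset of a Banach space $X$ with $0\in\operatorname{int}G$, and let $\rho_G$ be its Minkowski functional. For an extended real-valued function $f$ on $X$, the infimal convolution
$$T_f(x):=\inf_{y\in X}\big(f(y)+\rho_G(x-y)\big)\tag{1.1}$$
is the value of the problem of minimizing $t+f(\zeta(t))$ over $t\ge0$ and over the trajectories of $\dot\zeta\in-G$ starting at $x$ (see [10]). When $f$ is the indicator function of a closed set $C$, it is the minimal time function $T_C$. Denoting by $\Pi_f(x)$ the set of minimizers in (1.1), one has
$$\partial^FT_f(x)\subset M_f(x):=\bigcap_{y\in\Pi_f(x)}\big(\partial^Ff(y)\cap\partial\rho_G(x-y)\big).\tag{1.2}$$
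This estimate goes back to Correa, Jofre and Thibault [4]; see also [3], [10, Theorem 3.1] and [13, Proposition 4.4]. Our subject is the equality
$$\partial^FT_f(x)=M_f(x).\tag{1.3}$$

Ivanov and Thibault [10] proved (1.3) at points with $\Pi_f(x)\ne\emptyset$ in two situations: when $f$ is convex, and when suitable minimizing sequences at nearby points $x'$ end up within $L\|x'-x\|$ of a minimizer at $x$. Related well-posedness conditions are studied in [11]. Lipschitz type assumptions also underlie the exact formulas for marginal functions of Mordukhovich, Nam and Yen [12] and of Hai, Lara and Mordukhovich [8]. For (1.1), such assumptions concern the behavior of the solutions for the particular target.

We ask instead *which dynamics make (1.3) true for all targets*. In $\mathbb R^n$, smooth dynamics do. For target sets they are not the only ones, and the answer depends on the dimensions of the faces of the polar $G^o$. The strictly convex norms
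$$\rho_G(z)=|z|+|(z_1,\dots,z_m)|,\qquad 1\le m\le n-1,\tag{1.4}$$
where $|\cdot|$ is the Euclidean norm, show three behaviors:

- If $m=n-1$, then (1.3) holds at every point for every closed target.
- If $m=n-2$, it can fail, but only on a null set.
- If $m\le n-3$, it can fail on a set of positive volume.

Section 2 fixes the notation. Section 3 gives criteria for (1.3) in Banach spaces under a compactness assumption on minimizing sequences. Section 4 answers the question completely in $\mathbb R^n$, for the subdifferential and for the Dini derivative. Section 5 deals with validity almost everywhere. Its results decide all dynamics for $n\le3$, all polytopes, and all semialgebraic dynamics in $\mathbb R^4$, but not every dynamics for $n\ge4$.

## 2 Preliminaries

In what follows $X$ is a real Banach space of dimension at least two, $G$ is as above, and $\rho:=\rho_G$. There are $\alpha,\beta>0$ with $\alpha\|\cdot\|\le\rho\le\beta\|\cdot\|$. Let $\sigma_G$ be the support function of $G$, so that $G^o=\{\sigma_G\le1\}$. We put
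$$F(z):=\partial\rho(z)=\{p\in G^o:\langle p,z\rangle=\rho(z)\}.$$
The directional derivative of $\rho$ is $\rho'(z;v)=\max_{p\in F(z)}\langle p,v\rangle$. For $u\in\operatorname{bd}G$, the set $F(u)$ lies in the hyperplane $H_u:=\{p:\langle p,u\rangle=1\}$. We call $u$ *nonsmooth* if $F(u)$ is not a singleton.

A *face* of a convex set $K$ is a convex subset containing every segment of $K$ whose relative interior it meets. In finite dimensions, the sets $F(u)$ are the proper exposed faces of $G^o$, and each proper face is contained in one of them.

Target functions $f:X\to\mathbb R\cup\{+\infty\}$ are always proper, lower semicontinuous and bounded from below. Then $T_f$ is finite and $\beta$-Lipschitz. Recall that $p\in\partial^Ff(y)$ means that $f(y)$ is finite and
$$f(y')\ge f(y)+\langle p,y'-y\rangle-o(\|y'-y\|)\quad\text{as }y'\to y.$$

Target sets $C$ are always nonempty and closed. For the indicator function $f=\psi_C$ we write $T_C,\Pi_C,M_C$, and $N^F(C;y):=\partial^F\psi_C(y)$. The Bouligand tangent cone is denoted by $T(C;y)$. Elements of $N^F(C;y)$ are nonpositive on it. At points of $C$ the equality (1.3) always holds [10, Corollary 3.7].

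We say that (1.1) is *approximatively compact at $x$* if each of its minimizing sequences has a convergent subsequence. The limit then belongs to $\Pi_f(x)$. This property is automatic in finite dimensions.

## 3 Exactness in Banach Spaces

We first describe the failure of (1.3) in terms of $G$ alone.

**Definition 3.1** Let $z\in X$ and $p\in F(z)$. An *obstruction* at $(z,p)$ is a sequence $(h_k,q_k)$ in $(X\setminus\{0\})\times G^o$ such that $h_k\to0$, $\inf_k\|q_k-p\|>0$ and
$$\delta_k:=2\rho(z+h_k)-\langle p+q_k,z+h_k\rangle=o(\|h_k\|).$$
It is *tangential* if in addition $\langle p,h_k\rangle=o(\|h_k\|)$.

Given $(z,p)$, we will use the nonnegative Lipschitz function
$$\varphi(h):=\rho(z+h)-\langle p,z+h\rangle.$$
The number $\delta_k$ is the sum of $\varphi(h_k)$ and of the nonnegative number $\rho(z+h_k)-\langle q_k,z+h_k\rangle$. In particular, every obstruction satisfies $\langle q_k,z\rangle\to\rho(z)$. The existence of an obstruction, tangential or not, is unaffected if $z$ is multiplied by a positive number.

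**Lemma 3.1** *Let (1.1) be approximatively compact at $x$ and let $p\in M_f(x)\setminus\partial^FT_f(x)$. Then for some $y\in\Pi_f(x)$ there is an obstruction at $(x-y,p)$. If $f=\psi_C$, it can be chosen tangential.*

*Proof* There are $c>0$, nonzero vectors $e_k\to0$ and points $y_k$ with
$$f(y_k)+\rho(x+e_k-y_k)<T_f(x)+\langle p,e_k\rangle-c\|e_k\|.\tag{3.1}$$
The sequence $(y_k)$ is minimizing at $x$, so we may assume that $y_k\to y\in\Pi_f(x)$. Put $z=x-y$ and $h_k=y-y_k$, and choose $q_k\in F(z+h_k)$. Since $f(y_k)+\rho(z+h_k)\ge T_f(x)$, we get from (3.1)
$$\langle q_k,e_k\rangle\le\rho(z+h_k+e_k)-\rho(z+h_k)<\langle p,e_k\rangle-c\|e_k\|.$$
Hence $\|q_k-p\|>c$.

The inequality (3.1) can also be written as
$$\varphi(h_k+e_k)+c\|e_k\|<f(y)-f(y_k)+\langle p,y_k-y\rangle.$$
This shows that $h_k\neq0$. As $p\in\partial^Ff(y)$, both terms on the left are $o(\|h_k\|)$. Therefore $\delta_k=\varphi(h_k)=o(\|h_k\|)$.

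If $f=\psi_C$, then (3.1) gives $0\le\rho(z+h_k)-\rho(z)\le2\beta\|e_k\|$. Consequently,
$$\langle p,h_k\rangle=\rho(z+h_k)-\rho(z)-\varphi(h_k)=o(\|h_k\|).\qquad\square$$

**Lemma 3.2** *Suppose there is an obstruction at $(z,p)$. Then there is a target function $f$ with compact domain such that $\Pi_f(z)=\{0\}$ and $p\in M_f(z)\setminus\partial^FT_f(z)$. If $z\ne0$ and the obstruction is tangential, $f$ can be chosen as an indicator function.*

*Proof* Choose $s_k>0$ with $s_k=o(\|h_k\|)$ and $\delta_k=o(s_k)$. Choose also a bounded sequence $(v_k)$ with $\langle q_k-p,v_k\rangle\to2$.

In the tangential case with $z\ne0$, we require in addition that $\langle p,h_k\rangle=o(s_k)$ and $\langle p,v_k\rangle=-1$. The latter is achieved by adding bounded multiples of $z$ to $v_k$, which is allowed because $\langle q_k-p,z\rangle\to0$.

Put $y_k=-h_k-s_kv_k$. Along a subsequence these points are nonzero and distinct. Let $f(0)=0$, and let $f=+\infty$ outside $\{0,y_1,y_2,\dots\}$. Set $f(y_k)=0$ in the tangential case with $z\ne0$, and $f(y_k)=\langle p,y_k\rangle-s_k$ otherwise. In both cases
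$$f(y_k)=\langle p,y_k\rangle-s_k+o(s_k).$$
Thus $f$ is continuous on its compact domain and $p\in\partial^Ff(0)$. Moreover,
$$\varphi(-y_k)\ge\langle q_k-p,z+h_k+s_kv_k\rangle\ge2s_k-o(s_k),$$
so that $f(y_k)+\rho(z-y_k)\ge\rho(z)+s_k-o(s_k)$. After deleting finitely many $y_k$, we have $\Pi_f(z)=\{0\}$ and $p\in M_f(z)$. Finally,
$$T_f(z-s_kv_k)\le f(y_k)+\rho(z+h_k)=T_f(z)+\langle p,-s_kv_k\rangle-s_k+o(s_k),$$
and hence $p\notin\partial^FT_f(z)$. □

The polar $G^o$ is *locally uniformly rotund* if the conditions $p,q_k\in G^o$ and $\sigma_G(p+q_k)\to2$ imply $\|q_k-p\|\to0$.

**Theorem 3.1** *The equality (1.3) holds for every target function $f$, at every point where (1.1) is approximatively compact, if and only if $G^o$ is locally uniformly rotund.*

*Proof* By the two lemmas, the first property means that there are no obstructions.

Any obstruction satisfies $\|h_k\|=O(\rho(z+h_k))$, whether or not $z=0$. Dividing $\delta_k$ by $\rho(z+h_k)$ gives $\sigma_G(p+q_k)\to2$, so $G^o$ is not locally uniformly rotund.

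Conversely, let $p,q_k\in G^o$ and $u_k\in G$ satisfy $\inf_k\|q_k-p\|>0$ and $\langle p+q_k,u_k\rangle\to2$. Then $(u_k/k,q_k)$, for large $k$, is an obstruction at $(0,p)$. □

In [10, Theorem 3.3] the equality $\partial^FT_f(x)=\partial^Ff(x)\cap G^o$ is proved when $x$ minimizes $f+\alpha'\|x-\cdot\|$ for some $0\le\alpha'<\alpha$. An example there shows that this assumption cannot be omitted. By the proof above, it can be replaced by the convergence of all minimizing sequences to $x$ exactly when $G^o$ is locally uniformly rotund.

In finite dimensions, the condition of Theorem 3.1 says that $G$ is smooth. Target sets allow more dynamics, because only tangential obstructions matter. To describe them, say that $F(u)$ is *locally uniformly rotund in $H_u$* if
$$p,q_k\in F(u),\quad \operatorname{dist}\big(\tfrac12(p+q_k),\,H_u\setminus F(u)\big)\to0\quad\Longrightarrow\quad\|q_k-p\|\to0.$$
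Such a set is either a singleton or has nonempty interior in $H_u$. We will also use the condition
$$q_k\in G^o,\quad\langle q_k,u\rangle\to1\quad\Longrightarrow\quad\operatorname{dist}(q_k,F(u))\to0.\tag{3.2}$$
For norms, (3.2) is strong subdifferentiability at $u$ (see [7]). By compactness it always holds in finite dimensions.

**Theorem 3.2** *Consider the following assertions.*

(a) *The equality (1.3) holds for every target set, at every point where (1.1) is approximatively compact.*

(b) *There is no tangential obstruction at any $(u,p)$ with $u\in\operatorname{bd}G$ and $p\in F(u)$.*

(c) *For every $u\in\operatorname{bd}G$, the set $F(u)$ is locally uniformly rotund in $H_u$.*

*Then* (a) ⇔ (b) ⇒ (c). *If (3.2) holds for all $u\in\operatorname{bd}G$, the three assertions are equivalent.*

*Proof* Lemmas 3.1 and 3.2 give (a) ⇔ (b).

Suppose that (c) fails. Then there are $p,q_k\in F(u)$ and $r_k\in H_u\setminus F(u)$ with $\inf_k\|q_k-p\|>0$ and $\|r_k-\frac12(p+q_k)\|\to0$. As $F(u)$ is convex and weak* compact, there is $w_k\in X$ with $\rho'(u;w_k)<\langle r_k,w_k\rangle$. Adding a multiple of $u$ to $w_k$ preserves this inequality, so we may assume that $\langle p,w_k\rangle=0$ and $\|w_k\|=1$. Then
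$$0\le\rho'(u;w_k)\le\tfrac12\langle q_k,w_k\rangle+o(1)\le\tfrac12\rho'(u;w_k)+o(1).$$
Hence $\rho'(u;w_k)\to0$ and $\langle q_k,w_k\rangle\to0$. Choose $t_k\downarrow0$ so fast that $\rho(u+t_kw_k)=1+o(t_k)$. The sequence $(t_kw_k,q_k)$ is then a tangential obstruction. This proves (b) ⇒ (c).

Now assume (c) and (3.2), and suppose that $(h_k,q_k)$ is a tangential obstruction at $(u,p)$. Put $w_k=h_k/\|h_k\|$. We have $\rho(u+h_k)=1+o(\|h_k\|)$ and $\langle q_k,h_k\rangle\ge\rho(u+h_k)-\delta_k-1$. Therefore
$$\limsup_k\rho'(u;w_k)\le0\le\liminf_k\langle q_k,w_k\rangle.$$
By (3.2) there are $q_k'\in F(u)$ with $\|q'_k-q_k\|\to0$.

Take $w_k^*\in X^*$ of norm one with $\langle w_k^*,w_k\rangle=1$, and put $r_k=w_k^*-\langle w_k^*,u\rangle p$. The sequence $(r_k)$ is bounded, $\langle r_k,u\rangle=0$, and $\langle r_k,w_k\rangle\to1$. Fix $\varepsilon>0$. For large $k$, the functional $\frac12(p+q_k')+\varepsilon r_k\in H_u$ takes at $w_k$ a value greater than $\rho'(u;w_k)$, so it is not in $F(u)$. As $\varepsilon$ is arbitrary, (c) gives $q_k'\to p$, a contradiction. □

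## 4 Exactness in Finite Dimensions and the Dini Directional Derivative

From now on $X=\mathbb R^n$ with its Euclidean structure, $n\ge2$. We write
$$d^-T_C(x;v)=\liminf_{t\downarrow0}t^{-1}[T_C(x+tv)-T_C(x)].$$

**Theorem 4.1** *The following assertions are equivalent.*

(a) *The polar $G^o$ has no face of dimension $m$ with $1\le m\le n-2$.*

(b) *For every target set $C$, every $x\notin C$ and every $v\in\mathbb R^n$,*
$$d^-T_C(x;v)=\min_{y\in\Pi_C(x)}\ \inf_{w\in T(C;y)}\rho'(x-y;v-w).\tag{4.1}$$

(c) *For every target set $C$ and every $x$, one has $\partial^FT_C(x)=M_C(x)$.*

(d) *The equality in* (c) *holds whenever $C$ is compact and $\Pi_C(x)$ is a singleton.*

*Proof* (a) ⇒ (b). By [10, Theorem 3.1(b)], $d^-T_C(x;v)$ is at most the infimum in (4.1) for each $y\in\Pi_C(x)$. We must find one $y$ for which the opposite inequality holds.

Let $t_k\downarrow0$ realize the lower limit, and let $y_k\in\Pi_C(x+t_kv)$. We may assume that $y_k\to y\in\Pi_C(x)$. Put $z=x-y$ and $h_k=y-y_k$, so that
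$$T_C(x+t_kv)=\rho(z+h_k+t_kv).$$
If a subsequence of $(-h_k/t_k)$ converges to some $w$, then $w\in T(C;y)$ and $d^-T_C(x;v)=\rho'(z;v-w)$, as required.

Otherwise $t_k=o(|h_k|)$. Choose $q_k\in F(z+h_k)$. We may assume that $q_k\to q\in F(z)$ and $h_k/|h_k|\to h$, where $-h\in T(C;y)$. We have
$$0\le\rho(z+h_k)-\rho(z)\le\min\{2\beta t_k|v|,\ \langle q_k,h_k\rangle\}.$$
Dividing by $|h_k|$ gives $\rho'(z;h)=0=\langle q,h\rangle$. Thus $F':=\{r\in F(z):\langle r,h\rangle=0\}$ contains $q$ and is a face of $F(z)$, hence of $G^o$. Since $\langle q,z\rangle>0=\langle q,h\rangle$, the vectors $z$ and $h$ are linearly independent. So $\dim F'\le n-2$, and (a) yields $F'=\{q\}$.

For $\lambda>0$ choose $r_\lambda\in F(z)$ with $\rho'(z;v+\lambda h)=\langle r_\lambda,v+\lambda h\rangle$. This number is at least $\langle q,v\rangle$, while $\langle r_\lambda,h\rangle\le0$. Hence $\langle r_\lambda,h\rangle\to0$ as $\lambda\to\infty$, which forces $r_\lambda\to q$. It follows that
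$$\inf_{w\in T(C;y)}\rho'(z;v-w)\le\lim_{\lambda\to\infty}\langle r_\lambda,v\rangle=\langle q,v\rangle.$$
On the other hand,
$$T_C(x+t_kv)\ge\rho(z+h_k)+t_k\langle q_k,v\rangle\ge T_C(x)+t_k\langle q_k,v\rangle.$$
So $d^-T_C(x;v)\ge\langle q,v\rangle$, and (b) follows.

(b) ⇒ (c). Let $x\notin C$ and $p\in M_C(x)$. For $y\in\Pi_C(x)$ and $w\in T(C;y)$ we have
$$\rho'(x-y;v-w)\ge\langle p,v-w\rangle\ge\langle p,v\rangle.$$
Thus $d^-T_C(x;\cdot)\ge\langle p,\cdot\rangle$. For a Lipschitz function on $\mathbb R^n$ this means $p\in\partial^FT_C(x)$.

(c) ⇒ (d) is trivial.

(d) ⇒ (a). By Lemma 3.2, assertion (b) of Theorem 3.2 holds, and so each $F(u)$ is locally uniformly rotund in $H_u$. Let $F'$ be a face of $G^o$ with $\dim F'\le n-2$, and choose $u$ with $F'\subset F(u)$. If $F'$ contained an interior point of $F(u)$ relative to $H_u$, it would equal $F(u)$ and have dimension $n-1$. So the midpoint of any $p,q\in F'$ is at distance zero from $H_u\setminus F(u)$. Hence $p=q$. □

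**Corollary 4.1** *In the plane, (1.3) and (4.1) hold for every $G$, every target set $C$ and every $x\notin C$. For $n\ge3$, both can fail for every polytope $G$.*

A simple example is the maximum norm of $\mathbb R^3$ with $C=\{(s^2,-s^2,s):|s|\le1/2\}$ and $x=(1,1,0)$. Here $\Pi_C(x)=\{0\}$ and $p=(1,0,0)\in M_C(x)$. But $T_C(1+t,1-t,0)\le1=T_C(x)$ for small $t>0$, so $p\notin\partial^FT_C(x)$.

For $x\in C$, formula (4.1) needs no condition on $G$; see Burke, Ferris and Qian [2], He and Ng [9], and [10, Corollary 3.4]. For smooth norms and $x\notin C$, it reduces to the classical formula $\min_{y\in\Pi_C(x)}\langle\nabla\rho(x-y),v\rangle$; see, e.g., [17].

Theorem 4.1 does not carry over to proximal subgradients. In the Euclidean plane, the parabola $C=\{(s,s^2/2):s\in\mathbb R\}$ has a proximal normal at the unique point nearest to $(0,1)$. However, $T_C(t,1)^2=1+t^2-\frac34|2t|^{4/3}$, so $T_C$ has no proximal subgradient at $(0,1)$.

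## 5 Exactness Almost Everywhere

We now study the size of the set where (1.3) fails for a target set. Let $\mathcal H^s$ be the Hausdorff measure, let $\operatorname{vol}$ be the Lebesgue measure, and put
$$\Sigma_m:=\{z\ne0:\dim F(z)=m\}.$$
We use the theorems of Rademacher and Lusin, the area formula and Whitney's $C^1$ extension theorem as given in [5]. The next lemma is classical (for convex sets, compare Anderson and Klee [1]), and we include its short proof.

**Lemma 5.1** *Let $A\subset\mathbb R^n$ be closed. The points $y\in A$ at which $N^F(A;y)$ contains $j$ linearly independent vectors can be covered by countably many Lipschitz images of $\mathbb R^{n-j}$.*

*Proof* Approximate the $j$ normals at $y$ by the rows of a rational matrix $R$ of rank $j$. If the approximation is good enough, there are rationals $\varepsilon,\delta>0$ such that:

- $|Rh|_\infty\ge2\varepsilon\operatorname{dist}(h,\ker R)$ for all $h$;
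- each coordinate of $R(y'-y)$ is at most $\varepsilon|y'-y|$ whenever $y'\in A$ and $|y'-y|<\delta$.

If $y$ and $y'$ admit the same triple $(R,\varepsilon,\delta)$ and $|y'-y|<\delta$, then $\operatorname{dist}(y'-y,\ker R)\le|y'-y|/2$. So the set in question is a countable union of pieces on which the orthogonal projection onto some $\ker R$ has a Lipschitz inverse. □

Taking $A=G$, we see that $\Sigma_m$ has $\sigma$-finite $\mathcal H^{n-m}$ measure.

**Theorem 5.1** *Assume that the nonsmooth points of $\operatorname{bd}G$ can be covered by countably many Lipschitz curves. This is the case if $G^o$ has no exposed face of dimension $m$ with $1\le m\le n-3$. Then for every target set $C$ and almost every $x\notin C$,*
$$\partial^FT_C(x)=N^F(C;y)\cap F(x-y)=\{\nabla T_C(x)\}\quad\text{for all }y\in\Pi_C(x).$$

*Proof* The assertion on exposed faces follows from Lemma 5.1 with $A=G$ and $j=n-1$.

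Let $B$ be the set of $x\notin C$ such that, for some $y\in\Pi_C(x)$, the set $N^F(C;y)\cap F(x-y)$ contains two points $p\ne q$. By (1.2) and Rademacher's theorem, it suffices to show that $B$ is null.

Such $p$ and $q$ are linearly independent. By Lemma 5.1 and the assumption, $B$ is covered by countably many sets $\Phi(D)$ of the following form. The maps $c:\mathbb R^{n-2}\to\mathbb R^n$ and $g:\mathbb R\to\mathbb R^n$ are Lipschitz,
$$\Phi(s,r,t)=c(s)+tg(r),$$
and $D$ consists of the $(s,r,t)$ with $t>0$, $c(s)\in C$, $g(r)\in\operatorname{bd}G$, for which $N^F(C;c(s))\cap F(g(r))$ contains two points $p\ne q$.

Outside a null subset of $D$, the maps $c$ and $g$ are differentiable at $s$ and $r$, and these are density points of $c^{-1}(C)$ and $g^{-1}(G)$. Then the range of $Dc(s)$ lies in $T(C;c(s))$, and $\pm g'(r)\in T(G;g(r))$. So $p$ and $q$ are orthogonal to that range and to $g'(r)$. Also $\langle p-q,g(r)\rangle=0$. Hence $p-q$ is orthogonal to the range of $D\Phi(s,r,t)$, and the Jacobian of $\Phi$ vanishes there. By the area formula, $\Phi(D)$ is null. □

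This is a Sard type argument, in the spirit of the generic uniqueness of multipliers proved by Spingarn and Rockafellar [14] for smooth programs. The next theorem shows that exposed faces of lower dimension can make the conclusion false. Its construction is inspired by Whitney's $C^1$ counterexample to Sard's theorem [16]. The additional difficulty is that global minimality must be preserved along a curved ridge of an arbitrary convex body.

**Theorem 5.2** *Assume that $\mathcal H^{n-m}(\Sigma_m)>0$ for some $m$ with $1\le m\le n-3$. Then there are a target set $C$ and a set $E\subset\mathbb R^n\setminus C$ of positive volume such that $M_C(x)$ contains a nondegenerate segment for all $x\in E$. In particular, (1.3) fails almost everywhere in $E$. If $m=1$, one can take $C$ compact and $\Pi_C$ single-valued on $E$.*

We begin with some preparation. The map $F$ is upper semicontinuous, hence Borel for the Hausdorff distance $d_H$. By Lusin's theorem, it is continuous on a compact set $Z_0\subset\Sigma_m$ with $0<\mathcal H^{n-m}(Z_0)<\infty$. For $p\in F(z)$ and $p'\in F(z')$ we have
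$$0\le\rho(z')-\rho(z)-\langle p,z'-z\rangle\le\langle p'-p,z'-z\rangle.$$
Therefore
$$|\langle p-q,z'-z\rangle|\le d_H(F(z),F(z'))\,|z'-z|\quad\text{for all }p,q\in F(z).\tag{5.1}$$

Until the last part of the proof of Theorem 5.2, assume that $m=1$, so that $n\ge4$. After shrinking $Z_0$, we can write $F(z)=[a_z,b_z]$ with $a_z,b_z$ continuous on $Z_0$. By (5.1) and Whitney's extension theorem [15], some $C^1$ function vanishes on $Z_0$ and has gradient $a_z-b_z$ there. Thus $Z_0$ lies in a $C^1$ hypersurface with normal $a_z-b_z$. Let $\mu$ be the finite measure $|a_z-b_z|^{-1}\mathcal H^{n-1}$ on $Z_0$. The subgradient inequality gives
$$\min\{\langle a_z,h\rangle,\langle b_z,h\rangle\}<0\quad\Longrightarrow\quad\rho(z-h)>\rho(z).\tag{5.2}$$

A *block* is a pair $(S,Z)$, where $S=y+[0,1]e$ is a segment, $Z\subset Z_0$ is nonempty and compact, and
$$\langle a_z,e\rangle>0>\langle b_z,e\rangle\quad\text{for all }z\in Z.$$
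Addition is injective on $S\times Z$. Indeed, if $y_1+z_1=y_2+z_2$ with $y_1\ne y_2$, then (5.2) gives both $\rho(z_2)>\rho(z_1)$ and $\rho(z_1)>\rho(z_2)$. By the area formula,
$$\operatorname{vol}(S+Z)=\int_Z\langle a_z-b_z,e\rangle\,d\mu(z).\tag{5.3}$$
We call this number the *volume* of the block. The block is *$\varepsilon$-flat* if, for all $z,z'\in Z$,
$$|\langle a_z,e\rangle|,\ |\langle b_z,e\rangle|<\varepsilon|e|\qquad\text{and}\qquad|a_z-a_{z'}|,\ |b_z-b_{z'}|<\varepsilon.$$

Let $W_\varepsilon(z)$ be the set of vectors $h$ such that
$$\min\{\langle a_z,h\rangle,\langle b_z,h\rangle\}<0\qquad\text{and}\qquad|\langle a_z,h\rangle|,\ |\langle b_z,h\rangle|<\varepsilon|h|.$$
The first condition will ensure minimality, and the second will make $a_z$ and $b_z$ normal to the target.

A finite family of pairs of compact sets $(S_i,Z_i)$, with $Z_i\subset Z_0$, is *$\varepsilon$-separated* if
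$$S_j-S_i\subset W_\varepsilon(z)\quad\text{whenever }i\ne j\text{ and }z\in Z_i.$$
By compactness, this property persists when each $S_i$ is replaced by a sufficiently small compact neighborhood. Consequently, it persists when one member $(S_i,Z_i)$ is replaced by an $\varepsilon$-separated family whose first components lie sufficiently near $S_i$ and whose second components lie in $Z_i$.

**Lemma 5.2** *Let $(S,Z)$ be an $\varepsilon$-flat block, $U$ a neighborhood of $S$, $\varepsilon'>0$ and $0<\theta<1$. There is a finite $2\varepsilon$-separated family of $\varepsilon'$-flat blocks $(S_i,Z_i)$ such that $S_i\subset\operatorname{int}U$, $\operatorname{diam}S_i<\varepsilon'$, $Z_i\subset Z$ and*
$$\sum_i\operatorname{vol}(S_i+Z_i)\ge\theta\operatorname{vol}(S+Z).$$

*Proof* Let $e$ be the vector of $S$, and let $\kappa>0$ be the minimum of $\langle a_z,e\rangle$ and $-\langle b_z,e\rangle$ over $Z$. Choose $\tau\in\,]0,1[$ and $R,\eta>0$ with
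$$(1-\tau)^2>\theta,\qquad\varepsilon'R\ge2\varepsilon|e|,\qquad\eta\le\min\{\varepsilon',\tau\kappa/R\}.$$

*Step 1: reducing the oscillation of $a_z$ and $b_z$.* For $z\in Z$, let $q_z$ be the unique point of $]a_z,b_z[$ orthogonal to $e$. It lies in $\operatorname{bd}G^o$ and depends continuously on $z$. Let $D$ be the open set of all $d\notin\mathbb Re$ such that
$$|\langle a_z,h\rangle|,\ |\langle b_z,h\rangle|<2\varepsilon|h|\quad\text{for all }z\in Z\text{ and all nonzero }h\in\operatorname{span}\{d,e\}.$$
For any one $z\in Z$, every nonzero vector orthogonal to $a_z$, $b_z$ and $e$ belongs to $D$, by $\varepsilon$-flatness. Such vectors exist because $n\ge4$. So $D$ meets each hyperplane $q_z^\perp$.

If $q_z=q_{z'}$, the faces $F(z)$ and $F(z')$ share a relative interior point and hence coincide. The signs at $e$ then give $(a_z,b_z)=(a_{z'},b_{z'})$. Thus, if these pairs differ, $q_z$ and $q_{z'}$ are distinct points of $\operatorname{bd}G^o$, and neither is a positive multiple of the other. A small perturbation of a point of $D\cap q_z^\perp$ then gives $d\in D$ with
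$$\langle q_z,d\rangle\langle q_{z'},d\rangle<0.\tag{5.4}$$
By Fubini's theorem, almost every $d$ satisfies $\mu\{\zeta\in Z:\langle q_\zeta,d\rangle=0\}=0$, and we choose $d$ with this property too. By compactness, there are finitely many such vectors $d_1,\dots,d_J$ for which every pair $z,z'\in Z$ with $\max\{|a_z-a_{z'}|,|b_z-b_{z'}|\}\ge\eta$ satisfies (5.4) with some $d_j$.

Let $d$ be one of these vectors. Consider a block $(S',Z')$, where $S'$ is a translate of $S$ and $Z'\subset Z$. Choose compact sets $Z^\pm\subset\{z\in Z':\pm\langle q_z,d\rangle>0\}$ with $\mu(Z'\setminus(Z^+\cup Z^-))$ as small as we wish. Replace the block by
$$(S',Z^-)\quad\text{and}\quad(S'+\delta d,Z^+),$$
where $\delta>0$, omitting a pair whose second component is empty.

These two blocks are $2\varepsilon$-separated. Indeed, the relevant differences are $h=\delta d+se$ for $z\in Z^-$ and $h=-\delta d+se$ for $z\in Z^+$. In both cases $\langle q_z,h\rangle<0$, which gives the first condition defining $W_{2\varepsilon}(z)$. The second holds since $d\in D$.

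Perform this replacement on all current blocks, successively for $d_1,\dots,d_J$, each time with $\delta$ small enough. We obtain a $2\varepsilon$-separated family of blocks whose segments are translates of $S$ in $\operatorname{int}U$. On each second component, $|a_z-a_{z'}|<\eta$ and $|b_z-b_{z'}|<\eta$. By (5.3), we can keep the total volume at least $\theta(1-\tau)^{-2}\operatorname{vol}(S+Z)$.

*Step 2: flattening the segments.* Let $(y+[0,1]e,Z')$ be a block from Step 1. Fix $z'\in Z'$, and choose $w$ of length $R$ orthogonal to $a_{z'}$, $b_{z'}$ and $e$. Then
$$|\langle p,w\rangle|<\eta R\le\tau|\langle p,e\rangle|\quad\text{for }z\in Z',\ p\in\{a_z,b_z\}.\tag{5.5}$$
Replace the block by the pairs $(S_j,Z')$, where
$$S_j=y+\frac jN\,e+[0,1]\,\frac{1-\tau}N\,(e+w),\qquad j=0,\dots,N-1.$$
By (5.5) and (5.3), these are blocks, and their total volume is at least $(1-\tau)^2$ times that of the replaced block. They are $\varepsilon'$-flat, since $\eta\le\varepsilon'$ and
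$$|\langle p,e+w\rangle|<2\varepsilon|e|\le\varepsilon'R\le\varepsilon'|e+w|.$$

Let $h\in S_j-S_i$ with $i\ne j$. Then $Nh=\lambda e+\sigma w$, where $|\sigma|\le1-\tau$ and $\lambda=j-i+\sigma$. In particular $|\lambda|\ge\tau$, so (5.5) gives $|\sigma\langle p,w\rangle|<|\lambda\langle p,e\rangle|$. Hence $\langle a_z,h\rangle$ and $\langle b_z,h\rangle$ have strictly opposite signs. As $w\perp e$, we also get
$$|\langle p,Nh\rangle|<2\varepsilon|\lambda||e|\le2\varepsilon|Nh|.$$
The new blocks are therefore $2\varepsilon$-separated.

For large $N$, their segments are arbitrarily short and lie arbitrarily near $y+[0,1]e$. Making this replacement for every block from Step 1 gives the required family. □

*Proof of Theorem 5.2* **The case $m=1$.** Take $z_0$ in the support of $\mu$. Since $a_{z_0}$ and $b_{z_0}$ are linearly independent, there is $e$ with $\langle a_{z_0},e\rangle>0>\langle b_{z_0},e\rangle$. The segment $[0,1]e$ and a small compact neighborhood of $z_0$ in $Z_0$ form a block of volume $V>0$. It is $\varepsilon_0$-flat for some $\varepsilon_0$. This block, together with a compact neighborhood of its segment, is generation $0$.

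Put $\varepsilon_j=1/j$ for $j\ge1$, and choose $\theta_j\in\,]0,1[$ with $\prod_{j\ge0}\theta_j\ge1/2$. Given a block $(S,Z)$ of generation $j$ with neighborhood $U$, apply Lemma 5.2 with $(\varepsilon,\varepsilon',\theta)=(\varepsilon_j,\varepsilon_{j+1},\theta_j)$. Call the resulting blocks $(S_i,Z_i)$ its *children*. Choose compact neighborhoods $U_i\subset U$ of the $S_i$, of diameter less than $2\varepsilon_{j+1}$, such that the family $(U_i,Z_i)$ is still $2\varepsilon_j$-separated. All these children form generation $j+1$.

Two distinct members of a generation descend from distinct children of a common ancestor. Hence their neighborhoods satisfy $U'-U\subset W_{2\varepsilon_i}(z)$ for some $i$ and all $z\in Z$, and symmetrically. It follows that $U\cap U'=\emptyset$. It also follows from (5.2), as before, that $(U+Z)\cap(U'+Z')=\emptyset$.

Let $\Gamma_j$ be the union of the sets $U\times Z$ of generation $j$. These compact sets decrease. Put
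$$\Gamma=\bigcap_j\Gamma_j,\qquad C=\{y:(y,z)\in\Gamma\text{ for some }z\},\qquad E=\{y+z:(y,z)\in\Gamma\}.$$
By the disjointness just proved, each compact set $E_j=\{y+z:(y,z)\in\Gamma_j\}$ has volume at least $V/2$. By compactness, $E$ is their decreasing intersection. So $\operatorname{vol}E\ge V/2$, and $C$ is nonempty and compact.

Let $(y,z)\in\Gamma$, $x=y+z$ and $y'\in C\setminus\{y\}$. There is a last generation $i$ in which $y$ and $y'$ lie in the same neighborhood, and then
$$y'-y\in W_{2\varepsilon_i}(z).$$
By (5.2), $\rho(x-y')>\rho(x-y)$. Thus $\Pi_C(x)=\{y\}$, and $x\notin C$ because $z\ne0$.

The neighborhoods of each generation are finitely many disjoint compact sets, so $i\to\infty$ as $y'\to y$. Therefore $\langle a_z,y'-y\rangle$ and $\langle b_z,y'-y\rangle$ are $o(|y'-y|)$. This gives $a_z,b_z\in N^F(C;y)$, and so $M_C(x)=[a_z,b_z]$. Since $\partial^FT_C(x)$ is a singleton almost everywhere, (1.3) fails almost everywhere in $E$.

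**The case $m>1$.** We reduce it to the previous one by a projection. Let $z_0$ be in the support of the restriction of $\mathcal H^{n-m}$ to $Z_0$. Let $L$ be the $m$-dimensional linear space parallel to $F(z_0)$. Take a relative interior point $q_0$ of $F(z_0)$ and a nonzero $d\in L$, and put
$$Y=\operatorname{span}\{q_0,d\}\oplus F(z_0)^\perp.$$
Then $\dim Y=n-m+1\ge4$ and $Y+L=\mathbb R^n$. So $Y$ meets $F(z_0)$ transversally at $q_0$. By continuity of $F$ on $Z_0\subset\Sigma_m$, the set $F(z)\cap Y$ is a nondegenerate segment for all $z\in Z_0$ near $z_0$.

Let $\pi$ be the orthogonal projection onto $Y$ and let $G'=\pi(G)$. The polar of $G'$ in $Y$ is $G^o\cap Y$, and $\rho_{G'}(\xi)=\min\{\rho(z):\pi z=\xi\}$. If $F(z)\cap Y\ne\emptyset$, then $\rho_{G'}(\pi z)=\rho(z)$. Whenever this last equality holds,
$$\partial\rho_{G'}(\pi z)=F(z)\cap Y.\tag{5.6}$$

By (5.1), the unit secants of $Z_0$ near $z_0$ are arbitrarily close to $L^\perp$, on which $\pi$ is injective. So $\pi$ is bi-Lipschitz on a neighborhood of $z_0$ in $Z_0$. Hence $\partial\rho_{G'}$ is one-dimensional on a subset of $Y\setminus\{0\}$ of positive $\mathcal H^{\dim Y-1}$ measure.

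The case $m=1$, applied to $G'$, gives sets $C',E'\subset Y$. Put $C=\pi^{-1}(C')$ and $E=\pi^{-1}(E')$. Then $\operatorname{vol}E>0$ and $T_C=T_{C'}\circ\pi$. For $x\in E$ and $y\in\Pi_C(x)$, we have $\pi y\in\Pi_{C'}(\pi x)$ and $\rho(x-y)=\rho_{G'}(\pi x-\pi y)$. By (5.6) and the inclusion $N^F(C';\pi y)\subset N^F(C;y)$, we get $M_{C'}(\pi x)\subset M_C(x)$. This completes the proof. □

Call $G$ *almost everywhere exact* if, for every target set, (1.3) holds almost everywhere.

**Corollary 5.1**

(a) *If $n\le3$, every $G$ is almost everywhere exact.*

(b) *Let $n\ge4$, and let the nonsmooth points of $\operatorname{bd}G$ have positive $\mathcal H^{n-2}$ measure, as is the case for every polytope. Then, for some compact target, (1.3) fails on a set of positive volume on which the minimizer is unique.*

(c) *A semialgebraic $G\subset\mathbb R^4$ is almost everywhere exact if and only if its nonsmooth boundary points form a set of dimension at most one.*

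*Proof* Assertion (a) is contained in Theorem 5.1.

In (b), the coarea inequality [6, 2.10.25], applied to $\rho$, shows that $\bigcup_{m\ge1}\Sigma_m$ has positive $\mathcal H^{n-1}$ measure. The sets $\Sigma_m$ with $m\ge2$ are $\mathcal H^{n-1}$-null, so Theorem 5.2 applies with $m=1$.

In (c), the nonsmooth points form a semialgebraic set. If its dimension is at most one, it is a finite union of points and smooth arcs, and Theorem 5.1 applies. Otherwise it has positive $\mathcal H^2$ measure, and (b) applies. □

For the norm (1.4), $F(z)$ is a singleton unless $z_1=\dots=z_m=0$. At the nonzero points of that subspace it is an $m$-dimensional Euclidean ball. The three behaviors listed in the Introduction therefore follow from Theorems 4.1, 5.1 and 5.2.

For $n\ge4$ we leave open the remaining dynamics: those for which every $\Sigma_m$ with $1\le m\le n-3$ is $\mathcal H^{n-m}$-null, but whose nonsmooth boundary points cannot be covered by countably many Lipschitz curves.
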